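# Alphabetic Trees with Periodic Cost Functions: Period Three Is as Hard as Context-Free Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the General Cost Alphabetic Tree Problem of Fujiwara and Jacobs, each leaf has its own cost function of its depth. We ask how far their dynamic programming algorithm can be improved when all cost functions have a fixed period $m$. The input then has size $O(n)$, and the algorithm takes time $O(n^3)$.

For $m\le 2$, linear time suffices. For every $m\ge 3$, we prove that every context-free language reduces to the problem by a letter-to-word substitution with an end marker, using only $m$ fixed 0/1-valued cost functions. In particular, deciding whether a binary tree with a given sequence of leaf depths modulo 3 exists is a hardest context-free language. For each fixed period $m\ge3$, minimizing the maximum leaf cost therefore has exactly the time exponent of context-free recognition.

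We also prove an unconditional lower bound for circuits with the operations min, max and $+$. For every fixed $m\ge3$ and $\varepsilon>0$, they need $\Omega(n^{3-\varepsilon})$ gates to approximate the optimum within any finite factor.

## 1 Introduction

Throughout, a binary tree is ordered and each internal node has two children. Fujiwara and Jacobs [FJ14] introduced the following problem.

> **General Cost Alphabetic Tree Problem, GAT.** The input consists of functions $f_1,\dots,f_n:\mathbb N_0\to\mathbb R_0^+$. Minimize $\sum_i f_i(d_i)$ over all binary trees with $n$ leaves, where $d_i$ is the depth of the $i$th leaf from the left.

In **max-GAT** the objective is $\max_i f_i(d_i)$. We are concerned with computing the optimal value.

Their $O(n^4)$ algorithm solves one subproblem for each interval of leaves and each depth offset. They identify two properties that each save a factor of $n$. *Subtree optimality* makes the offset unnecessary. *Structural continuity* shortens the search for the root of a subtree.

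Suppose that the offset causes no difficulty. Can the second factor of $n$ then always be saved, possibly by another method? To isolate this question, we say that an instance has *period $m$* if $f_i(d+m)=f_i(d)$ for all $i$ and $d$. Such an instance is given by $mn$ numbers, and only $m$ offsets matter. It includes the following special case.

> **Depth Residue Problem.** Given $x_1\cdots x_n\in\mathbb Z_m^n$, decide whether some binary tree satisfies $d_i\equiv x_i\pmod m$ for all $i$. The set of yes-instances is denoted by $D_m$.

Indeed, let $\delta_a(d)=0$ if $d\equiv a\pmod m$, and $\delta_a(d)=1$ otherwise. Then $x\in D_m$ if and only if $(\delta_{x_1},\dots,\delta_{x_n})$ has optimum zero, under either objective. The language $D_m$ is context-free, with start symbol $A_0$ and rules
$$A_a\to A_{a+1}A_{a+1}\mid a\qquad(a\in\mathbb Z_m).$$

### Related Work

For linear costs, the cubic recurrence is due to Gilbert and Moore [GM59], and its quadratic implementation to Knuth [Knu71]. Fujiwara and Jacobs extend Knuth's speedup to nondecreasing convex costs. Baer [Bae10] shows that it fails for certain exponential costs, which rules out that particular method. See [BDV25] for a survey. We are not aware of a published lower bound for GAT with a fixed finite set of cost functions.

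Leaf depths modulo $m$ have been studied in algebra. The words of $D_2$ were counted by Csákány and Waldhauser [CW00] and by Huang, Mickey and Xu [HMX17]. Larger moduli are considered in [HL22, LW23]. Huang and Lehtonen [HL22] report that for $m\ge3$ the counts match no sequence in the OEIS.

Greibach [Gre73] constructed a *hardest* context-free language, from which all others are obtained by inverse homomorphisms, up to the empty word. We use this notion with an end marker. Every context-free language can be recognized in time $O(n^{\omega+\varepsilon})$, where $\omega$ is the matrix multiplication exponent [Val75]. Abboud, Backurs and Vassilevska Williams [ABV15] reduced clique detection to recognition for a fixed grammar, and we adapt their encoding in Section 4. Modeling dynamic programs by circuits, and bounding them through monotone Boolean circuits, is standard [Juk15].

### Our Results

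Section 2 records the easy upper bounds: $O(mn^3)$ in general and $O(n)$ for $m\le2$.

In Section 3 we prove that $D_m$ is a hardest context-free language for every $m\ge3$. For $m=3$ this is the language of the six-rule grammar
$$A\to BB\mid a,\qquad B\to CC\mid b,\qquad C\to AA\mid c.$$
Thus a quadratic algorithm for GAT with the three functions $\delta_0,\delta_1,\delta_2$, by any method, would give quadratic recognition of all context-free languages.

In Section 4 we prove that, for each fixed $m\ge3$, the recurrence of Fujiwara and Jacobs has the optimal exponent among $(\min,\max,+)$ circuits.

Neither result uses a complexity assumption. For unrestricted algorithms, however, we obtain a reduction and not an absolute time bound. Our hard cost functions are not monotone.

## 2 Dynamic Programming for Periodic Costs

A *DP circuit* for $n$ leaves and period $m$ has the $mn$ values $f_i(a)$ and arbitrary nonnegative constants as inputs. Each gate computes the minimum, maximum or sum of two earlier values.

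**Theorem 1.** *For period $m$, the optima of GAT and max-GAT can be computed with $O(mn^3)$ operations. For $m\le2$, $O(n)$ operations suffice. Both algorithms are DP circuits.*

*Proof.* The recurrence of [FJ14] is
$$c(l,l,k)=f_l(k),\qquad c(l,r,k)=\min_{l\le i<r}\{c(l,i,k+1)+c(i+1,r,k+1)\},$$
with max in place of $+$ for max-GAT. Its values depend on $k$ only modulo $m$, which gives the first bound.

Period 1 is a special case of period 2. For period 2 we use the following description (cf. [CW00, HMX17]): $x\in D_2$ if and only if $\sum_i(-1)^{x_i}\equiv1\pmod3$ and, unless $n=1$, two adjacent letters are equal.

Necessity follows from $\sum_i2^{-d_i}=1$ and the existence of sibling leaves. For sufficiency we use induction on $n$, the case $n=1$ being clear. Replacing a factor $aa$ by the letter $a-1$ preserves the congruence, and a tree for the shorter word yields one for $x$. If $x$ is not constant, we replace a pair that is adjacent to a different letter, which creates a new equal pair. If $x$ is constant, then $n\ne3$, and replacing the first pair leaves a single letter or another equal pair.

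Hence a finite automaton recognizes $D_2$. The optimum is the value of a shortest or bottleneck path in its $n$-step unrolling. □

## 3 Cost Functions of Period at Least Three

From now on $m\ge3$ is fixed, and congruences are modulo $m$.

**Theorem 2.** *Let $m\ge3$, let $L\subseteq\Sigma^*$ be context-free, and let $\dashv$ be a new letter. There is a homomorphism $h:(\Sigma\cup\{\dashv\})^*\to\mathbb Z_m^*$ such that, for all $v\in\Sigma^*$,*
$$v\in L\iff h(v\dashv)\in D_m.$$

We first express $L$ by programs for a stack without finite control. We then simulate these programs, using the path from the root to the current leaf as the stack. Since residues leave the tree much freedom, the main task is to show that no unintended choice can be repaired later.

### Stack Programs

A *program* over a finite alphabet $\Gamma$ is a sequence of instructions of three kinds.

- $\mathrm{push}(\gamma)$ appends $\gamma$ to the stack.
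- $\mathrm{pop}(\gamma)$ removes the last symbol, and fails unless that symbol is $\gamma$.
- $\mathrm{guess}$ appends one arbitrary symbol or does nothing.

A program is *accepted* if some execution leads from the empty stack to the empty stack.

**Lemma 1.** *For every context-free $L$ there are an alphabet $\Gamma\supseteq\Sigma\cup\{\dashv\}$, a symbol $\sigma\in\Gamma$, and programs $\Pi,\Pi'$ with the following property. Put $\Pi_c=\Pi\ \mathrm{push}(c)\ \Pi'$. Then $c_1\cdots c_t\in L$ if and only if $\Pi_{c_1}\cdots\Pi_{c_t}\Pi_\dashv\,\mathrm{pop}(\sigma)$ is accepted.*

*Proof.* Let $u$ be a nonempty word none of whose nonempty proper prefixes is a suffix. Consider the program that pushes $u$, guesses $|u|$ times, and pops $u$ from right to left. If $j$ symbols are guessed, success requires the last $|u|-j$ symbols of $u$ to form a prefix of $u$. So $j\in\{0,|u|\}$, and both values are possible. This program therefore *optionally pushes* $u$. Following it by another pop of $u$ gives a program that *optionally pops* $u$.

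By the double Greibach normal form [Ros67, Eng92], every context-free language without the empty word has a grammar in which every right-hand side begins and ends with a terminal. A single terminal is allowed. Take such a grammar for $L\dashv$, with start symbol $\sigma$. Let $\Gamma$ consist of its symbols and a bracket $[_r$ for each rule $r$. For each rule $r:A\to\alpha$ in turn, $\Pi$ optionally pushes $A\,[_r$, and $\Pi'$ optionally pops $[_r\,\alpha$. These words satisfy the condition on $u$.

Call a grammar symbol on the stack *finished* unless a bracket directly follows it. The optional operations and the central pushes preserve two invariants:

- each bracket directly follows the left-hand side of its rule;
- the sequence of finished symbols derives the input read so far.

Acceptance therefore implies that $\sigma$ derives $c_1\cdots c_t\dashv$.

Conversely, traverse a derivation tree. For a node with rule $r:A\to\alpha$, push $A[_r$ just before its first child and pop $[_r\alpha$ just after its last child. These children are terminals, so at most one optional push and one optional pop are needed per input letter. □

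### Walking along the Leaves

The *address* of a node is its path from the root, with 0 for left and 1 for right. Words $b_1,\dots,b_n$ are the leaf addresses of a binary tree, in order, exactly when $b_1\in0^*$, $b_n\in1^*$, and each consecutive pair has the form
$$b_i=z01^j,\qquad b_{i+1}=z10^k\qquad(j,k\ge0).\tag{1}$$
Indeed, these conditions say that the corresponding dyadic intervals tile $[0,1)$ from left to right. Prescribing all depth residues amounts to prescribing the first one and the *steps* $e_i\equiv|b_i|-|b_{i+1}|\equiv j-k$.

Write the current address as $S0$ or $S1$. We call $S$ the *stack*. The walk is *writing* in the first case and *erasing* in the second.

A *block* is a word $\langle r\rangle=10^{\,r\bmod m}$, and a *block word* is a concatenation of blocks. A *padding* of a block word appends a multiple of $m$ zeros, possibly none, to each block. A *token* of a binary word is a zero together with all ones directly following it. Its *type* is the number of these ones modulo $m$.

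**Lemma 2.** *The possible moves on a step $e$ are the following.*

1. *A writing walk appends any padding of $\langle-1-e\rangle$ and keeps writing. If $e\equiv0$, it may instead start erasing, with the stack unchanged.*
2. *An erasing walk removes the last token of the stack, and has no move if there is none. Let $c$ be the type of that token. The walk then appends any padding of $\langle c-e\rangle$ and starts writing. If $c\equiv e-1$, it may instead append nothing and keep erasing.*

*Proof.* In (1), a writing walk has $j=0$ and an erasing walk has $j\equiv c+1$. Any $k\ge0$ with $k\equiv j-e$ may be chosen. The new address is erasing if and only if $k=0$. □

We name five blocks and list the steps that write them. Some of them coincide for $m\le4$.

| Block | $I=1$ | $J=10$ | $Q=10^{m-3}$ | $P=10^{m-2}$ | $N=10^{m-1}$ |
|---|---|---|---|---|---|
| Step | $-1$ | $-2$ | $2$ | $1$ | $0$ |

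The *steps of* a block word are obtained by replacing each $\langle r\rangle$ with $-1-r$. Note that a writing walk keeps writing as long as the steps are nonzero.

### Encoding Stack Symbols

Identify the symbols of $\Gamma$ with distinct integers $K\ge15m$ satisfying $K\equiv2$. We call them *keys*. Define
$$B=I^{m-3}JI,\qquad F=QQPI,\qquad W_K=0\,J\,\langle2\rangle\,N\,P^K F.$$
Thus $BW_K$ is the block word $I^{m-3}JJJ\langle2\rangle NP^KF$. Its length is congruent to $2-K\equiv0$.

Let $\mathrm{red}(S)$ arise from $S$ by reducing the length of each maximal run of ones modulo $m$, and put $w_K=\mathrm{red}(W_K)$. This changes nothing in $W_K$ for $m\ge4$. For $m=3$ it replaces $F=11101$ by $01$. In all cases $w_K$ begins with $010$, ends with $01$, and contains neither $11$ nor $0^m$.

We use four notions.

- A stack $S$ *shows* $K$ if $\mathrm{red}(S)$ ends with $w_K$. Equivalently, its last tokens have the same types as the tokens of $w_K$.
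- A stack is *dead* if it contains a zero and shows no key.
- A *copy* of $K$ is a word $B'V$, where $B'$ is a padding of $B$, $V$ begins with 0, and $\mathrm{red}(V)=w_K$. It is *ready* if $B'=B0^m$.
- A *spelling* of $K$ is a block word $BV$, where $V$ begins with $010$ and $\mathrm{red}(V)=w_K$.

Appending $1^m$ preserves both copies and dead stacks. Every spelling has a padding that is a ready copy.

Call two words *comparable* if one is a suffix of the other. For $k\ne K$,
$$0^{m-1}P^k\,\mathrm{red}(F)\ \text{ and }\ 0^{m-1}P^K\,\mathrm{red}(F)\ \text{ are not comparable},\tag{2}$$
because the initial $0^{m-1}$ of the shorter word faces $10^{m-2}$ in the longer. In particular, a stack shows at most one key.

**Lemma 3.** *Let $Z$ be any binary word, and let $Y'$ be a padding of a block word $Y$.*

*(a) If $Y$ ends with one of $J$, $PPI$, $NPI$, $NNI$, $PQPI$, $NQPI$, then $ZY'$ is dead. The same holds if $Y=1^m$ and $Y'\ne Y$.*

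*(b) If $\mathrm{red}(Y)$ ends with $0^{m-1}P^k\,\mathrm{red}(F)$ and $ZY'$ shows $K$, then $k=K$.*

*(c) If $Y$ is a spelling of $K$, then $ZY'$ is dead or $Y'$ is a copy of $K$.*

*(d) If $Y=I^{m-3}JJIIP^kF$ with $k\ge0$ and $k\equiv-1$, then $ZY'$ is dead.*

*Proof.* Suppose that $ZY'$ shows $K$, and let $0U$ be the suffix formed by the matching tokens. Then $U$ begins with 1 and does not contain $0^m$. So no block that received extra zeros lies in $U$, and
$$Y'=Y\text{ is a suffix of }U,\qquad\text{or}\qquad Y=Y_0U\text{ and }Y'=Y_0'U,\tag{3}$$
where $Y_0'$ is a padding of $Y_0$. Let $Y^\circ$ be $Y$ without its leading ones, and let $w_K^-$ be $w_K$ without its first two letters. By (3),
$$\mathrm{red}(Y^\circ)\text{ and }w_K^-\text{ are comparable.}\tag{4}$$

(a) The ending $J$ is excluded because $w_K$ ends with 1. For $m\ge4$, the last three runs of zeros in $w_K$ have lengths $m-3,m-3,m-2$. Each of the other five endings has a longer run in one of these places, contradicting (4). For $m=3$, the word $w_K$ ends with $101001$. Each of the five endings ends with $0101$, $001001$ or $01101$, again contradicting (4). If $Y=1^m$, only the first alternative in (3) is possible, since $U$ contains a zero.

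(b) This follows from (2) and (4).

(c) If $ZY'$ is not dead, it shows $K$ by (b). Then $Y$ has exactly two more zeros than $U$, so the second alternative in (3) holds. The second and third zeros of $Y$ are separated by a single 1, which forces $Y_0=B0$. Hence $Y'=B'\,0U$ is a copy.

(d) For $m\ge4$, the word $\mathrm{red}(Y^\circ)$ contains $111$ but not $0^{m-1}$, while $w_K^-$ contains $0^{m-1}$ but not $111$. This contradicts (4). For $m=3$, the factor $JIIP=101110$ reduces to $100$. Then (b) gives $K=k-1\equiv1$, which is not a key. □

### Simulating the Instructions

Write $e^{\times t}$ for $t$ repetitions of the step $e$. The next lemma describes the removal of the bottom part of a copy.

**Lemma 4.** *Suppose that the walk is erasing with stack $ZB'$, where $B'$ is a padding of $B$. Let $s\in\{1,m+1\}$. After the steps $1^{\times s},-1$, the walk is writing, and its stack is dead or equals $Z1^m$. The outcome $Z1^m$ is attainable if $B'=B0^{s-1}$.*

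*Proof.* Let $\rho\equiv0$ be the number of trailing zeros of $B'$. There are three cases.

*The walk starts writing at step $t\le\min(\rho,s)$.* The final stack ends with a padding of $\langle-t\rangle NP^{s-t}I$. This block word ends with $NNI$ if $t=s$, with $NPI$ if $t=s-1$, and with $PPI$ otherwise. The stack is dead by Lemma 3(a).

*The walk is still erasing after $\rho<s$ steps.* Step $\rho+1$ removes a token of type 1 and must append a padded $I$. The final stack is $Z$ followed by a padding of $I^{m-1}P^{s-\rho-1}I$, where $s-\rho-1\in\{0,m\}$. By Lemma 3(a), it is dead or equals $Z1^m$. This case also gives the last assertion.

*The walk is still erasing after $s\le\rho$ steps.* Then $\rho>s$, because $s\not\equiv0$. The step $-1$ removes a token of type 0. As $0\not\equiv-2$, it must append a padded $J$, and the stack is dead. □

Let $M$ be the largest key. Let $H$ arise from $I^{m-3}JJJ\langle2\rangle N$ by inserting $1^m$ between any two adjacent zeros. Then $H$ consists of blocks $I$ and $J$, and $HP^KF$ is a spelling of $K$ whose steps are all nonzero. We translate the instructions as follows.

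| Instruction | Steps |
|---|---|
| $\mathrm{push}(K)$ | the steps of $HP^KF$ |
| $\mathrm{pop}(K)$ | $0,\ c_1+1,\dots,c_p+1,\ 1^{\times(m+1)},\ -1$ |
| $\mathrm{guess}$ | the steps of $I^{m-3}JJJ\langle2\rangle$, then $0,\ 1^{\times M},\ 2,2,1,-1$ |

Here $c_1,\dots,c_p\in\{0,1\}$ are the types of the tokens of $w_K$, from right to left.

Let $Z$ be empty or dead. A stack *represents* $K_1\cdots K_t\in\Gamma^*$ *over* $Z$ if it equals $Z1^{mi}C_1\cdots C_t$, where $i\ge0$ and $C_j$ is a copy of $K_j$.

**Lemma 5.** *Suppose that the walk is writing and its stack represents $u$ over $Z$.*

*(a) After the steps of an instruction, the walk is writing. Its stack is dead, or it represents over $Z$ a possible result of applying the instruction to $u$.*

*(b) If all copies are ready, every possible result of the instruction can be attained in this way, again with all copies ready.*

*Proof.* **Push.** All steps are nonzero, so the walk appends an arbitrary padding of a spelling of $K$. Lemma 3(c) gives (a), and choosing a ready copy gives (b).

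**Pop.** Only the first step is zero. If the walk is writing after the step $c_p+1$, it keeps writing. Its stack then ends with a padding of $PPI$ and is dead.

Otherwise the walk has been erasing since the first step. By Lemma 2, the original stack shows $K$. As $Z1^{mi}$ shows no key, $u$ is nonempty, and by (2) its last symbol is $K$. The walk has removed exactly the part $V$ of the last copy $B'V$. Lemma 4 with $s=m+1$ proves (a). If the last copy is a ready copy of $K$, the walk can remove $V$ in this way, and Lemma 4 also proves (b).

**Guess.** Let $S$ be the original stack. Assume first that the walk appends a padding of $I^{m-3}JJJ\langle2\rangle$, with $\rho\equiv2$ trailing zeros. Consider the steps $0,1^{\times M}$.

*Case 1: the walk keeps writing on the step 0, or starts writing on the $t$th step 1, where $t\le\min(\rho,M)$.* Put $t=0$ in the former event, and let $k=M-t$. The final stack is $S$ followed by a padding of
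$$I^{m-3}JJJ\langle k\rangle NP^kF.$$
If it is not dead, $k$ is a key by Lemma 3(b). Then the displayed word is a spelling of $k$, and a copy has been appended by Lemma 3(c). A ready copy of any key $K$ is obtained with $t=M-K$, $\rho=t+2$, and $m$ extra zeros in the second $J$.

*Case 2: $\rho<M$, and the walk is still erasing after $\rho$ steps 1.* The next step removes a token of type 1 and must append a padded $I$. The final stack is $S$ followed by a padding of $I^{m-3}JJIIP^{M-\rho-1}F$. It is dead by Lemma 3(d).

*Case 3: $\rho\ge M$, and the walk is still erasing after all $M$ steps 1.* Its stack is now $S$ followed by a padding of $I^{m-3}JJJI$. Each of the two steps 2, if reached while erasing, meets a token of type 0 or 1. If the walk starts writing there, it appends a padded $P$ or $N$, respectively. The final stack then ends with a padding of $PQPI$, $NQPI$, $PPI$ or $NPI$, and is dead.

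Otherwise both steps remove tokens of type 1 and leave $SB'$, for a padding $B'$ of $B$. By Lemma 4 with $s=1$, the final stack is dead or equals $S1^m$. The latter is attained with $\rho=M$ and no other padding.

Our initial assumption can fail only for $m=3$, where the step of $\langle2\rangle$ is zero. If the walk starts erasing on that step, the following step 0 removes a token of type 0 and must append a padded $I$. The final stack is $S$ followed by a padding of $JJIIP^MF$. Since $M\equiv2\equiv-1$, it is dead by Lemma 3(d). □

*Proof of Theorem 2.* All copies have length divisible by $m$. By Lemma 5(b), the steps of each instruction therefore sum to zero. For an instruction with steps $e_1,\dots,e_s$, define the word $x_1\cdots x_s$ by $x_1=1$ and $x_{i+1}=x_i-e_i$. For a program $\pi$, let $x(\pi)$ be the concatenation of the words of its instructions.

The word $x(\pi)11$ begins with residue 1. Its steps are those of $\pi$, followed by a single 0. We claim that
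$$\pi\text{ is accepted}\iff x(\pi)11\in D_m.\tag{5}$$

If $\pi$ is accepted, start at the address 0 and apply Lemma 5(b) along an accepting execution. The resulting stack consists of ones. The last step then leads to an address in $1^*$, so we have a tree.

Conversely, consider the walk of a tree for $x(\pi)11$. It starts writing, with a stack in $(0^m)^*$, which is empty or dead. A dead stack represents the empty word over itself, so Lemma 5(a) applies to every instruction in turn. It also shows that, once the stack is dead between two instructions, it has a dead prefix after every later instruction, and hence contains a zero.

The walk is writing before the last step. To end in $1^*$, its stack at that point must contain no zero. Therefore the stack was never dead between instructions, and it finally represents the empty word. The represented words form an accepting execution, proving (5).

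With the programs of Lemma 1, put $h(c)=x(\Pi_c)$ for $c\in\Sigma$, and $h(\dashv)=x(\Pi_\dashv\,\mathrm{pop}(\sigma))\,11$. □

**Corollary 1.** *Fix $m\ge3$ and $\alpha\ge1$.*

*(a) If GAT or max-GAT with the cost functions $\delta_0,\dots,\delta_{m-1}$ can be approximated within any finite factor in time $O(n^\alpha)$, then every context-free language can be recognized in time $O(n^\alpha)$.*

*(b) If every context-free language can be recognized in time $O(n^\alpha)$, then max-GAT with period $m$ can be solved in time $O(n^\alpha\log n)$, with unit-cost comparisons.*

*(c) $D_m$ is complete for LOGCFL, the class of languages that are logspace reducible to context-free languages.*

*Proof.* An approximation distinguishes a zero optimum from a positive one. Also, $h(v\dashv)$ has linear length and is computable in linear time and constant space. This proves (a) and (c).

For (b), fix a threshold $\theta$ and replace $f_i$ by the set $\{a\in\mathbb Z_m:f_i(a)\le\theta\}$. The sequences of sets from which a word of $D_m$ can be selected form a fixed context-free language. Use binary search over the $mn$ input values. □

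## 4 A Lower Bound for Dynamic Programming

**Theorem 3.** *Fix $m\ge3$ and $\varepsilon>0$. A DP circuit that approximates the optimum of GAT, or of max-GAT, within a finite factor on all instances with $n$ leaves and period $m$ has $\Omega(n^{3-\varepsilon})$ gates.*

We need a reduction in which adding an edge to a graph only lowers costs. The first ingredient adapts the encoding of [ABV15]. A *template* is a word in which some positions, called *flags*, are labeled by pairs of vertices. A *filling* for a graph $G$ replaces each flag by one of the letters $\mathsf{no}$ and $\mathsf{yes}$, where $\mathsf{yes}$ is allowed only for edges of $G$.

**Lemma 6.** *There is a context-free language $L$ with the following property. For every fixed $k$ and every $\nu$, there is a template of length $O(\nu^{k+1})$ such that a simple graph on $\{1,\dots,\nu\}$ has a clique of size $3k$ if and only if it has a filling in $L$.*

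*Proof.* The *name* of a vertex $v$ is $\mathsf a^v$. Its *row* is the sequence of flags $(v,1),\dots,(v,\nu)$. For a tuple $t=(t_1,\dots,t_k)$ of vertices, the *name list* contains the name of each $t_i$, repeated $k$ times consecutively. The *row list* is the sequence of the rows of $t_1,\dots,t_k$, repeated $k$ times.

The *record* of $t$ consists of the inner flags $(t_i,t_j)$ for $i<j$, then two row lists, then two name lists. Delimiters separate all entries, lists and records. The template is the concatenation of all $\nu^k$ records.

A pushdown automaton can test a stored name $\mathsf a^v$ against a row, by checking that the $v$th flag is $\mathsf{yes}$. Testing a stored name list against a row list, in last-in first-out order, tests all $k^2$ pairs of vertices of the two tuples.

Let $L$ be accepted by the automaton that guesses three records, checks that their inner flags are all $\mathsf{yes}$, and acts as follows.

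1. At the first record, it stores both name lists.
2. At the second, it tests one stored list against a row list, and stores one name list.
3. At the third, it tests the two stored lists against the two row lists.

Some filling passes all tests exactly when three tuples together consist of $3k$ pairwise adjacent vertices. □

Apply Lemma 1 to this language. Give $\mathsf{no}$ a key $K$, give $\mathsf{yes}$ the key $K+m$, and let all other keys exceed $K+9m$. For a sequence $E$ of $m$ steps, the *switch* with window $E$ consists of
$$\text{the steps of }HP^{K-4},\qquad E,\qquad\text{the steps of }(PI^m)^4F.$$
For $E=(-1)^{\times m}$, these are the steps of a spelling of $\mathsf{no}$. For $E=1^{\times m}$, they are the steps of a spelling of $\mathsf{yes}$. In both cases all steps are nonzero, so the switch satisfies Lemma 5 as the corresponding push. Other windows create no further possibilities.

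**Lemma 7.** *Suppose that the walk is writing with stack $Z$. After a switch with any window, it is writing, and its stack is dead or is $Z$ followed by a copy of $\mathsf{no}$ or $\mathsf{yes}$.*

*Proof.* The walk first appends a padding of $HP^{K-4}$. The window and $(PI^m)^4$ together have $c=5m+4$ steps, each removing at most one token. So the first $a=K-4-c$ blocks $P$, and the 1 following them, survive these steps.

We show that the walk is writing at the end of these $c$ steps. The steps after the window are nonzero. So otherwise the walk erases throughout the steps of $(PI^m)^4$, removing four groups of tokens with types $0,(-2)^{\times m}$.

The tokens containing symbols written during the window lie at the end of the stack, and at most $m$ of them have nonzero type. They are therefore gone after two groups. The remaining groups require three consecutive tokens of types $-2,0,-2$ in a padding of $P^{K-4}$. For $m\ge4$, such a padding has no token of type $-2$. For $m=3$, the number of tokens of type 0 between successive tokens of type $-2\equiv1$ is divisible by 3. Both cases give a contradiction.

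The final stack is thus $Z$ followed by a padding of $Y=HP^aR$, where $R$ is a block word with at most $2c+4\le14m$ blocks. Suppose that it shows a key $K'$. Let $q\le14m$ and $\varphi\in\{1,4\}$ be the numbers of ones in $\mathrm{red}(R)$ and $\mathrm{red}(F)$. Count the zeros directly preceding the $j$th one from the right.

- In $\mathrm{red}(Y^\circ)$ there are $m-2$ for $q<j<q+a$, and $m-1$ for $j=q+a$.
- In $w_{K'}^-$ there are $m-2$ for $\varphi<j<\varphi+K'$, and $m-1$ for $j=\varphi+K'$.

We have $q+a>\varphi$ and $\varphi+K'>q$, so (4) forces $q+a=\varphi+K'$. The two runs of $m-1$ zeros are therefore aligned, and $Y$ is a spelling of $K'$. Moreover, $K'\le a+14m\le K+9m$, so $K'\in\{K,K+m\}$. Lemma 3(c) completes the proof. □

*Proof of Theorem 3.* Replace each value in the circuit by the truth value of "this value is zero". As all values are nonnegative, min becomes OR, while max and $+$ become AND. We obtain a monotone Boolean circuit of the same size. From the variables $[f_i(a)=0]$, it decides whether a tree of cost zero exists.

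Fix $k$, and fill the template of Lemma 6 with $\mathsf{no}$ everywhere. Translate the resulting word into a program by Lemma 1, and then into steps. For each flag, use a switch with window $(-1)^{\times m}$ for the central push of its program $\Pi_{\mathsf{no}}$. Finish with the steps $(-1)^{\times j},0$, where $j\ge0$ is chosen to give exactly $n$ leaves. As before, these last steps can take a writing walk to $1^*$ exactly when its stack contains no zero. For all large $n$, the construction is possible with $\nu=\Omega(n^{1/(k+1)})$.

Starting from residue 1, the steps assign a default residue to each leaf. Its default residue costs 0 and all others cost 1, with one exception. For the $m-1$ leaves strictly inside a window, all residues cost 0 if the pair labeling that flag is an edge of $G$. Every variable $[f_i(a)=0]$ is now a constant or an edge variable.

Suppose that $G$ has a filling in $L$. Use the window $1^{\times m}$ at its $\mathsf{yes}$ flags. Both windows sum to zero, so no residue outside a window changes. Lemmas 1 and 5(b) give a tree of cost zero.

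Conversely, suppose that a tree of cost zero exists. We repeat the proof of (5), using Lemma 7 for the switches. This gives an accepting execution in which each switch pushes $\mathsf{no}$ or $\mathsf{yes}$. A switch of a non-edge has its default window, so it pushes $\mathsf{no}$. The programs $\Pi_{\mathsf{no}}$ and $\Pi_{\mathsf{yes}}$ differ only in their central push. By Lemma 1, $G$ has a filling in $L$.

The monotone circuit therefore detects cliques of size $3k$. Alon and Boppana [AB87] proved that, for fixed $s\ge3$, monotone circuits detecting cliques of size $s$ on $\nu$ vertices have $\Omega(\nu^s/\log^s\nu)$ gates. Our circuit thus has
$$\Omega\!\left(n^{3k/(k+1)}/\log^{3k}n\right)$$
gates. It remains to choose $k$ with $3/(k+1)<\varepsilon$. □
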